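# Progressive Ensemble Distillation: Convergence from a Sign Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem for B-DISTIL, the algorithm of Dennis, Shetty, Sevekari, Koishida and Smith that approximates a teacher model by an average of $T$ student models. Under a pointwise weak learning condition, the theorem bounds the error on $N$ training points by $G\sqrt{\ln(2N)/T}$, where $G$ bounds the error of one student. We prove it in a few lines by observing that each new residual opposes the sum of the earlier ones. The proof needs no potential function, no estimate of an exponential and no outside result. It gives the stronger bound $G/T$, which is tight, for every positive learning rate.

## 1 Introduction

Knowledge distillation replaces an expensive model by a cheap one that imitates it. In the *progressive* version of Dennis et al. [1], a teacher $g$ is replaced by students $f_1,\dots,f_T$ whose average $F_T$ should approach $g$ as more of them are evaluated. Their algorithm, B-DISTIL, keeps two weights for each training point and label, and uses them to select the next student. Their main theorem [1, Theorem 1] says that if every student meets a pointwise condition relative to these weights, then on the training set

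$$
\|F_T-g\|_\infty\le G\sqrt{\frac{\ln 2N}{T}}. \tag{1}
$$

The proof in [1] follows the usual analysis of multiplicative weights. It expands the exponential to second order, bounds each normalizing constant, telescopes, and tunes the learning rate.

Our observation is that the normalizing constant cancels from the ratio of the two weights at a point. The pointwise condition then says that each residual opposes the running sum of residuals, and such a sum never leaves $[-G,G]$. Our contributions are as follows.

- We prove the main theorem of [1], with its stated constant, by a one-dimensional induction. The same induction improves the rate to $G/T$ and removes the assumptions on the learning rate and the horizon (Theorem 1).
- We deduce the excess risk bound of [1] as soon as $T>G/\epsilon$, where $\epsilon$ is the teacher's margin. The earlier requirement was $T\ge 4G^2\ln(2N)/\epsilon^2$ (Theorem 2).
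- The appendix of [1] restates the theorem without the pointwise condition. We show that this restatement is false, and obtain its correct constant by standard methods (Proposition 3). The two theorems do not depend on this part.

## 2 Background and Related Work

**Boosting and multiplicative weights.** The update in B-DISTIL is Hedge [2, 3] on $2N$ experts, arranged in opposite pairs as in the $\mathrm{EG}^{\pm}$ algorithm [4]. The shortest earlier route we know to a bound of the form (1) is the textbook analysis of Hedge through Hoeffding's lemma [5, Theorem 2.2]. At the learning rate prescribed in [1], it gives (1) with an extra factor $3/2$. The calculation in [1] gives an extra factor $2$, which is dropped in its last substitution. Both arguments use the pointwise condition only after summing it over the sample. Appendix B shows that the summed condition does not imply (1).

**Herding and quantization.** It is an old idea to get an $O(1/T)$ rate for an average by keeping the accumulated error bounded. Herding [6] does this, and Gelfand et al. [7] derive its rate from the perceptron cycling theorem, which concerns updates that have nonpositive inner product with the running sum. See [8] for a survey. In one dimension, a similar induction on an invariant interval proves the stability of first-order sigma-delta quantization [9, 10]. Our induction is of this classical kind. What we add is the observation that the hypothesis of [1] puts each coordinate in this situation. We are not aware of an earlier analysis of B-DISTIL along these lines.

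**Lower bounds.** Gravin, Peres and Sivan [11] show that the regret bound for Hedge is tight even with two experts. We use their loss sequence for the optimality claim in Proposition 3.

## 3 The Setting of B-DISTIL

### 3.1 Problem Formulation

Fix training points $x_1,\dots,x_N$ and a teacher $g:\mathcal X\to\mathbb R^L$. As in the analysis of [1], errors are measured on the sample, so $\|h\|_\infty=\max_{i,j}|h(x_i)_j|$. Throughout, the students come from a class $\mathcal F$ with $\|f-g\|_\infty\le G$ for all $f\in\mathcal F$, where $G>0$. Define the residuals and their running sums by

$$
\ell_t(i,j)=\bigl(f_t(x_i)-g(x_i)\bigr)_j,\qquad s_t=\ell_1+\dots+\ell_t,\qquad s_0=0.
$$

The ensemble $F_T=\frac1T\sum_{t=1}^T f_t$ has error $s_T(i,j)/T$ at point $i$ and label $j$.

### 3.2 The Algorithm

Given a learning rate $\eta>0$, B-DISTIL starts from $K_1^+(i,j)=K_1^-(i,j)=\frac1{2N}$. In round $t$ it obtains a student $f_t$ from a search subroutine and sets

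$$
K_{t+1}^{\pm}(i,j)=\frac{K_t^{\pm}(i,j)\,e^{\mp\eta\,\ell_t(i,j)}}{Z_t(j)}, \tag{2}
$$

where $Z_t(j)$ makes the $2N$ weights of label $j$ sum to one. After $T$ students it returns $F_T$. How the subroutine searches plays no role below.

### 3.3 The Condition on Weak Learners

**Definition 1 (Pointwise condition).** The student $f_t$ satisfies the pointwise condition if

$$
\bigl(K_t^+(i,j)-K_t^-(i,j)\bigr)\,\ell_t(i,j)\ge 0\qquad\text{for all } i,j. \tag{3}
$$

Theorem 1 of [1] assumes (3) with strict inequality (Equation (7) there) for every $t\le T$. It also assumes $T\ge\ln 2N$ and $\eta=\frac1G\sqrt{\ln(2N)/T}$, and it concludes (1).

Strict inequality is impossible in the first round, because $K_1^+=K_1^-$. We allow equality so that the theorem has content. This weaker hypothesis covers the literal statement. It also covers the readings that require strictness only from the second round on, or only where the two weights differ.

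Condition (3) does not require any student to be accurate. If $\mathcal F$ realizes every pattern of residuals $\pm G$, then (3) can be met in each round by a student that errs by $G$ everywhere.

## 4 Theoretical Analysis

We begin with convergence on the training set.

**Theorem 1.** *Let $\eta>0$ and $T\ge1$. If $f_1,\dots,f_T$ satisfy (3), then*

$$
\|F_T-g\|_\infty\le \frac GT .
$$

The proof is in Appendix A. The idea is that $K_t^+-K_t^-$ has the sign of $-s_{t-1}$. So (3) lets a nonzero running sum move only toward zero, and it can overshoot by at most $G$.

Theorem 1 implies the main theorem of [1]. Indeed, $G/T\le G\sqrt{\ln(2N)/T}$ whenever $T\ln 2N\ge1$, which holds for all positive integers except $N=T=1$. In that case the strict hypothesis of [1] cannot be met, and (1) would be false if $f_1$ were left unconstrained.

The bound $G/T$ is tight. The residuals $G,-G,G,\dots$ satisfy (3) and attain it at every odd $T$.

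The faster rate carries over to generalization. Let $L=1$ and let the labels be $\pm1$. Write $\operatorname{err}(h)$ and $\widehat{\operatorname{err}}(h)$ for the population and sample errors of $\operatorname{sign}h$. Let $\mathcal C_T$ be the class of signs of averages of $T$ members of $\mathcal F$.

**Theorem 2 (Excess Risk).** *Let $\epsilon>0$ and $T>G/\epsilon$, and let $\mathcal C_T$ have VC dimension $d$, where $1\le d\le N$. With probability at least $1-\delta$ over $N$ iid samples, the following holds. If $|g(x_i)|<\epsilon$ for at most a fraction $\mu$ of the sample, and $f_1,\dots,f_T$ satisfy (3), then*

$$
\operatorname{err}(F_T)\le\widehat{\operatorname{err}}(g)+\mu+\sqrt{\frac{32\bigl(d\ln(eN/d)+\ln(8/\delta)\bigr)}{N}} .
$$

This covers every horizon allowed in [1, Theorem 2], since $T\ge4G^2\ln(2N)/\epsilon^2$ gives $T^2\ge T>G^2/\epsilon^2$.

Finally, we turn to the restatement in the appendix of [1]. Fix a label $j$, and define the *edge* of round $t$, the mean edge, and the right side of (1) by

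$$
\gamma_t=\sum_i\bigl(K_t^+(i,j)-K_t^-(i,j)\bigr)\ell_t(i,j),\qquad
\bar\gamma=\frac1T\sum_{t=1}^T\gamma_t,\qquad
R=G\sqrt{\frac{\ln2N}{T}} .
$$

The restatement omits the pointwise condition and claims that $\|F_{T,j}-g_j\|_\infty\le R-\bar\gamma$. This needs the following correction, proved in Appendix B.

**Proposition 3.** *Let $\eta=\frac1G\sqrt{\ln(2N)/T}$.*

*(a) For arbitrary students in $\mathcal F$, we have $\|F_{T,j}-g_j\|_\infty\le\frac32R-\bar\gamma$. No smaller absolute constant can replace $\frac32$, even for large $T$.*

*(b) If the students satisfy (3) and $T\ln2N\ge4$, then $\|F_{T,j}-g_j\|_\infty\le R-\bar\gamma$.*

## 5 Limitations and Future Work

Under the hypothesis of the main theorem of [1], convergence follows from a fact about sums of real numbers with opposite signs. Like that theorem, ours is conditional on finding suitable students. The implementation in [1] encourages (3) through a soft penalty and accepts any student with positive edges, so an actual run may violate (3). The remark in Appendix A handles occasional violations, and Proposition 3(a) applies to every run. It would be useful to know which student classes keep the number of violations small.

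## References

[1] D. K. Dennis, A. Shetty, A. Sevekari, K. Koishida and V. Smith. Progressive ensemble distillation: Building ensembles for efficient inference. *NeurIPS*, 2023. arXiv:2302.10093.

[2] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 1997.

[4] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132, 1997.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

[7] A. Gelfand, L. van der Maaten, Y. Chen and M. Welling. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.

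[8] Y. Chen and M. Welling. Herding as a learning system with edge-of-chaos dynamics. arXiv:1602.03014, 2016.

[9] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics* 158, 2003.

[10] I. Daubechies and R. Saab. A deterministic analysis of decimation for sigma-delta quantization of bandlimited functions. arXiv:1506.00179, 2015.

[11] N. Gravin, Y. Peres and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834, 2016.

[12] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

## Appendix A: Proofs of Main Theorems

**Theorem 1 (restated).** *Let $\eta>0$ and $T\ge1$. If $f_1,\dots,f_T$ satisfy (3), then $\|F_T-g\|_\infty\le G/T$.*

*Proof.* Fix $(i,j)$ and drop it from the notation. The two weights are positive, start equal, and share a normalizer, so (2) gives

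$$
K_t^+/K_t^-=e^{-2\eta s_{t-1}} .
$$

Hence $K_t^+-K_t^-$ has the sign of $-s_{t-1}$, and (3) says that $s_{t-1}\ell_t\le0$. The sum of a nonnegative number and a nonpositive number lies between them, so

$$
|s_t|=|s_{t-1}+\ell_t|\le\max\{|s_{t-1}|,|\ell_t|\}.
$$

Since $s_0=0$ and $|\ell_t|\le G$, induction gives $|s_T|\le G$. Divide by $T$. ∎

*Remark.* A round that violates (3) at $(i,j)$ increases $|s_t(i,j)|$ by at most $G$. So if each pair $(i,j)$ is violated in at most $m$ rounds, the same induction gives $\|F_T-g\|_\infty\le(m+1)G/T$. In particular, (1) still holds when $m+1\le\sqrt{T\ln 2N}$.

*Proof of Theorem 2.* By Theorem 1, $|F_T(x_i)-g(x_i)|<\epsilon$ for every $i$. Thus $F_T$ and $g$ have the same sign at each sample point with $|g(x_i)|\ge\epsilon$, and $\widehat{\operatorname{err}}(F_T)\le\widehat{\operatorname{err}}(g)+\mu$.

We finish as in [1], with the Vapnik–Chervonenkis bound [12, Chapter 2]. For a class $\mathcal C$ of VC dimension $d$, where $1\le d\le N$, and any $\alpha>0$, it states that

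$$
\Pr\bigl[\exists h\in\mathcal C:\ \operatorname{err}(h)>\widehat{\operatorname{err}}(h)+\alpha\bigr]\le8\,(eN/d)^d\,e^{-N\alpha^2/32}.
$$

Take $\mathcal C=\mathcal C_T$ and choose $\alpha$ so that the right side equals $\delta$. ∎

## Appendix B: Additional Results

In this appendix we fix a label and suppress it. We take $\eta=\frac1G\sqrt{\ln(2N)/T}$, so that

$$
\eta G^2=\frac{\ln 2N}{\eta T}=R.
$$

### B.1 Positive Edges Do Not Imply (1)

Let $N=T=2$ and $L=G=1$, so that $T\ge\ln2N$. Take the residual vectors $\ell_1=(1,1)$ and $\ell_2=(0.9,-1)$.

The first edge is zero, as it is in every run. In the second round $K_2^+-K_2^-=-\frac12\tanh\eta$ at both points, so $\gamma_2=0.05\tanh\eta>0$. However,

$$
\|F_2-g\|_\infty=0.95>\sqrt{\ln2}=R>R-\bar\gamma .
$$

So (1) can fail when every edge after the first is positive. The same example refutes the restatement in the appendix of [1].

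### B.2 Proof of Proposition 3

*The bound in (a).* This is the standard argument [5, Theorem 2.2]. Let $X$ take the value $\pm\ell_t(i)$ with probability $K_t^\pm(i)$, and put $\psi(\lambda)=\ln\mathbb E\,e^{-\lambda X}$. Then $\psi(0)=0$ and $\psi'(0)=-\gamma_t$. Also $\psi''\le G^2$, because $\psi''(\lambda)$ is the variance of a distribution on $[-G,G]$. Taylor's theorem gives

$$
\ln Z_t=\psi(\eta)\le-\eta\gamma_t+\tfrac12\eta^2G^2=\eta\bigl(\tfrac12R-\gamma_t\bigr).
$$

Unrolling (2), and using that the final weights sum to one, we get

$$
\frac1{2N}\sum_i\bigl(e^{\eta s_T(i)}+e^{-\eta s_T(i)}\bigr)=\prod_{t=1}^TZ_t\le\exp\Bigl(\eta T\bigl(\tfrac12R-\bar\gamma\bigr)\Bigr). \tag{4}
$$

For each $i$, the left side is at least $e^{\eta|s_T(i)|}/(2N)$. Taking logarithms and dividing by $\eta T$ gives $|s_T(i)|/T\le\frac32R-\bar\gamma$.

*Optimality in (a).* We use the sequence of [11]. Let $N=L=G=1$, so that $\eta=R$ and $\gamma_t=-\ell_t\tanh(\eta s_{t-1})$. Write $T=2n+k$ with $k=T^{3/4}+O(1)$. Let the residuals be $n$ copies of the pair $+1,-1$, followed by $k$ copies of $+1$. Then

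$$
|s_T|+T\bar\gamma=n\tanh\eta+\sum_{r=0}^{k-1}\bigl(1-\tanh(\eta r)\bigr)\ge n\tanh\eta+\frac1\eta\int_0^{\eta k}(1-\tanh u)\,du .
$$

As $T\to\infty$, we have $\eta\to0$, $n/T\to\frac12$ and $\eta k\to\infty$. The first term on the right is therefore $(\frac12+o(1))TR$. The integral tends to $\ln2$, so the second term is $(1+o(1))TR$. Hence $|s_T|/T+\bar\gamma\ge(\frac32-o(1))R$.

*Part (b).* The left side of (4) is at least $1$, so $\bar\gamma\le R/2$. If $T\ln2N\ge4$, then $G/T\le R/2$. Theorem 1 now gives $|s_T(i)|/T\le R/2\le R-\bar\gamma$ for every $i$. ∎
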